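# What Does Rotary Encoding Cost LoRA? Sharp Rank–Error Bounds for Query/Key Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing rank–error bounds for low-rank adaptation (LoRA) of attention are expressed through a tail of squared singular values. We determine what replaces this tail when queries and keys are both adapted under rotary position embeddings (RoPE). For the score update at each relative position, let $T_s$ be the energy outside its $s$ largest singular values, and let $V_s$ be the squared sum of those $s$ values divided by $s$. Both are averaged over positions. For a well-conditioned head and an update of moderate norm, the best mean squared score error at rank $r$ lies between $T_{2r}$ and a constant times $T_{2r}+V_{2r}$. We construct targets that attain the upper bound for every profile of singular values, using the standard frequencies and arbitrarily small updates. In particular, a score update can be arbitrarily close to rank two at every position while its attention Kullback–Leibler (KL) error decays only as $1/r$, up to ranks proportional to the head width. Finally, we identify when the extra term can be removed. For base $b$ and width $p\gg\log b$, the tail alone controls the error if and only if the context length is at least of order $bp/\log b$.

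## 1 Introduction

LoRA [1] adapts a pretrained Transformer through weight updates of small rank. Conangla Planes [2] asked how closely such an update can reproduce a known target attention function, and answered in terms of a task-weighted spectral tail. When queries and keys are both adapted, this is the tail of one matrix, the change in the query/key product.

Many current models use RoPE [3], which places a position-dependent rotation between the two factors. The change in the product is then a family of matrices, one *slice* for each relative position. It is observed in [2, Section 8] that every slice of a LoRA update still has low rank. The spectral theorem there leaves RoPE open, because one pair of factors must produce all the slices.

We show that this coupling changes the answer. Rotations preserve volume, so a RoPE head cannot make the score of one feature grow with distance unless other features shrink. A dense update can spread this compensation over many directions, where it costs almost no energy. A rank-$r$ update must fit it into $2r$ directions, and pays an error of order $1/r$. We also prove that, for well-conditioned heads and moderate updates, no other obstruction is more expensive.

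**Overview of the results.** Let $\mathcal D_r$ be the smallest mean squared score error when the query and key updates each have rank at most $r$. Proposition 2.1 converts it into attention KL. Theorem 3.1 proves

$$T_{2r}\le \mathcal D_r\lesssim \kappa^4\,(T_{2r}+V_{2r}),$$

where $\kappa$ bounds the condition numbers of the pretrained factors. The implied constant does not depend on the width, the frequencies, or the context length.

Theorem 4.1 shows that this is as much as the singular values can tell us. For each prescribed profile, it gives two targets with nearly the same singular values at every position. The first has error at least $(T_{2r}+V_{2r})/40$. The second has error at most $2T_r$ at even ranks.

These examples use frequencies that the context is too short to distinguish. Theorem 5.1 removes $V_{2r}$ when the context distinguishes all frequencies. If the context falls short by a factor $\ell$, the theorem spends a factor $O(\ell)$ in rank. Proposition 5.2 shows that this factor is necessary up to a logarithm.

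**Contributions.**

1. We give a two-sided rank–error bound for joint query/key LoRA under RoPE, with no uncomputed factorization term.
2. We prove that its upper side is sharp for every spectral profile.
3. We find the context length at which the ordinary spectral tail becomes valid.

**Positioning relative to prior work.** The closest result is [2, Theorem 8.1]. It treats heads without RoPE, and its upper bound contains a nonconvex factorization gap. We know of no earlier matching rank–error bounds for joint adaptation under RoPE. We take the passage from scores to KL from [2]. Section 6 credits the tools we adapt from ergodic theory and operator theory.

## 2 Problem formulation

Fix a head of width $p=2m$ with pretrained factors $Q_0,K_0\in\mathbb R^{p\times d}$. The matrix $R$ rotates the $j$th coordinate plane of $\mathbb R^p$ through an angle $\theta_j$. The *standard schedule* with base $b\ge2$ is $\theta_j=b^{-(j-1)/m}$.

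A query activation $h$ attends to tokens $x_0,\dots,x_{n-1}$, where $n\ge2$. Updates $A,B$ give the token at offset $t$ the score

$$\beta\,x_t^{\mathsf T}(K_0+B)^{\mathsf T}R^t(Q_0+A)h .$$

The slice of the update at this offset is

$$C_t(A,B)=K_0^{\mathsf T}R^tA+B^{\mathsf T}R^t(Q_0+A). \tag{1}$$

The target comes from dense updates $A_*,B_*$. Write $Q_*=Q_0+A_*$, $K_*=K_0+B_*$ and $C_t^*=C_t(A_*,B_*)$. Let $p_*$ and $p_{A,B}$ be the target and candidate attention distributions. With $\mathbb E_t$ denoting the average over $0\le t<n$, define

$$\mathcal E_r=\inf \mathbb E\,\mathrm{KL}(p_*\|p_{A,B}),\qquad \mathcal D_r=\inf\mathbb E_t\|C_t(A,B)-C_t^*\|_{\mathrm F}^2 .$$

Both infima run over all $A,B$ of rank at most $r$, with no bound on their norms. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

As in [2], we work with independent keys and queries. Specifically, $h,x_0,\dots,x_{n-1}$ are independent and centered, and have identity covariance. Each of them, say $x$, satisfies $\mathbb E\langle v,x\rangle^4\le\kappa_4\|v\|_2^4$ for all $v$. Nonsingular query and token covariances can be absorbed into the factors, which gives the task weighting. Replacing $Q_0,A,A_*$ by $RQ_0,RA,RA_*$ covers the offsets $1,\dots,n$.

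**Proposition 2.1 (From scores to KL).** Put $\psi(x)=\min\{x^2,x\}$, $\psi_{\rm up}(x)=\min\{x^2/4,\sqrt2x\}$ and $\mu=(n-1)\beta^2$.

(a) If every target probability is at least $a$ almost surely, then

$$\frac{a}{2e^2(1+2\kappa_4)}\,\psi\big(\sqrt{\mu\mathcal D_r}\big)\le\mathcal E_r\le\psi_{\rm up}\big(\sqrt{\mu\mathcal D_r}\big).$$

The upper bound needs no probability floor.

(b) Suppose $Q_0=K_0=I_p$, the inputs are uniform sign vectors, and $0<\beta\le p^{-1/2}$. If $A_*,B_*$ are sufficiently small, then $\mathcal E_r\asymp\beta^2\mathcal D_r$ for every $r\ge0$.

Part (a) transfers our upper bounds to KL. Part (b) transfers the constructions of Theorem 4.1 and Proposition 5.2 with absolute constants. We therefore state the results for $\mathcal D_r$.

## 3 A corrected spectral bound

Define the spectral tail and, for $s\ge1$, the volume term and the corrected tail:

$$T_s=\mathbb E_t\sum_{j>s}\sigma_j(C_t^*)^2,\qquad V_s=\frac1s\,\mathbb E_t\Big(\sum_{j\le s}\sigma_j(C_t^*)\Big)^2,\qquad \overline T_s=T_s+V_s .$$

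Call a target *$\kappa$-regular* if $Q_0,K_0$ have rank $p$ and condition number at most $\kappa$, and

$$\|A_*\|_{\rm op}\le\tfrac12\sigma_p(Q_0),\qquad \|B_*\|_{\rm op}\le\tfrac12\sigma_p(K_0). \tag{2}$$

**Theorem 3.1 (Rank–error bounds under RoPE).** For every choice of frequencies, every $\kappa$-regular target, and every $r\ge1$,

$$\boxed{\;T_{2r}\le\mathcal D_r\lesssim\kappa^4\,\overline T_{2r}.\;}$$

The proof is in Appendices B and C. The candidate is built from the fixed point of an explicit contraction on positive semidefinite matrices.

> **Example 1: Power-law spectra.** Suppose the singular values of each slice are of order $j^{-\alpha}$, and $s$ is at most half their number. For $1/2<\alpha<1$, both $T_s$ and $V_s$ are of order $s^{1-2\alpha}$, so the theorem determines the error up to a factor $O(\kappa^4)$. For $\alpha>1$, the term $V_s$ is of order $1/s$, however large $\alpha$ is. Section 4 shows that this slower rate does occur.

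**Remark 3.2 (The norm condition cannot be dropped).** Take $d=2p$, $Q_0=K_0=[I\;\,0]$, $n>p$ and $\theta_j=2\pi j/n$. Let $v=\mathbf 1/\sqrt p$ and $B_*=M[0\;\,I]$. Let $A_*$ have $Mv$ as column $p+1$ and zeros elsewhere. Each slice is a rank-one matrix of norm $M^2$ plus $O(M)$, so $\overline T_{2r}=(1+o(1))M^4/(2r)$ as $M\to\infty$.

The last $p$ entries of column $p+1$ of $C_t^*$ form the vector $M^2R^tv$. For a candidate, these entries stay in one subspace of dimension at most $r$. Since $\mathbb E_tR^tvv^{\mathsf T}R^{-t}=I/p$, we get $\mathcal D_r\ge M^4(1-r/p)$.

## 4 The correction is needed for every spectrum

Take $Q_0=K_0=I_p$. Suppose that $\nu$ distinct frequencies in $(0,\pi)$ lie in an interval of length $\delta/n$, where $0<\delta\le1$. For the standard schedule, the pigeonhole principle gives $\nu\ge m/\lceil n/\delta\rceil$. If $n\le\delta\sqrt b$, we can take $\nu=\lfloor m/2\rfloor$.

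**Theorem 4.1 (Sharpness for every profile).** Let $y_1\ge\dots\ge y_k>0$ with $k\le\nu/20$, and put $\hat y=(y_1,y_1,\dots,y_k,y_k,0,\dots,0)\in\mathbb R^p$. There are two families of targets with $A_*,B_*=O(\tau)$ that have the following properties for all sufficiently small $\tau>0$.

(i) In both families, the vector of singular values of each slice satisfies

$$\|\sigma(C_t^*)-\tau t\,\hat y\|_2\le2\big(\delta+\sqrt{k/\nu}\big)\,\|\tau t\,\hat y\|_2 .$$

(ii) In the first family, $\mathcal D_r\ge\overline T_{2r}/40$ for all $1\le r\le\nu/20$.

(iii) In the second family, $\mathcal D_r\le2T_r$ for all even $r$, and $\mathcal D_{2k}=0$.

These targets are $1$-regular. For any fixed base, context length and profile, the relative error in (i) can be made arbitrarily small by taking $\delta$ small and then $p$ large. Thus there is no profile $y$ for which the upper bound of Theorem 3.1 can be improved by more than a constant. By (iii), the lower bound is also attained, up to a factor of two in rank and in error.

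**Corollary 4.2 (A single feature).** For $k=1$ and small $\tau$, the first family satisfies

$$T_2\lesssim(\delta^2+1/\nu)\,\mathcal D_0,\qquad\text{whereas}\qquad \mathcal D_r\asymp\frac{\mathcal D_0}{r}\quad(1\le r\le\nu/20).$$

With sign inputs and $\beta=p^{-1/2}$, also $\mathcal E_r\asymp\mathcal E_0/r$ in this range.

> **Example 2: A gain that depends on distance.** The target in Corollary 4.2 essentially multiplies the score of one two-dimensional feature by a gain linear in $t$. Suppose we want to reduce the KL error of the pretrained head to a fraction $\epsilon$ of its value. If $\delta^2$ and $1/\nu$ are much smaller than $\epsilon$, the spectral tail suggests that rank one suffices. The rank actually needed is of order $1/\epsilon$.

The proofs are in Appendix D.

## 5 Long contexts restore the spectral tail

Suppose the $2m$ angles $\pm\theta_j$ are distinct modulo $2\pi$. Let $\gamma$ be the smallest circular distance between two of them, and put

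$$\ell=\lceil 2\pi/(n\gamma)\rceil .$$

**Theorem 5.1 (Bounds by the tail alone).** For every $\kappa$-regular target, every $s\ge1$, and every $r\ge367\,\ell s$,

$$\mathcal D_r\lesssim\kappa^4\ell^2\,T_s .$$

The next construction has tails that decay exponentially and eventually vanish.

**Proposition 5.2 (The rank factor is needed).** Let $N\ge1$. Suppose $2N$ frequencies in $(0,\pi)$ lie in an interval of length $1/n$ and have successive gaps at most $2\gamma$. There are arbitrarily small targets with $Q_0=K_0=I_p$ such that, for all $r\le N/40$ and $l\ge1$,

$$\mathcal D_r>0,\qquad T_{2l}\lesssim N4^{-l}\,\mathcal D_r,\qquad T_{2n-2}=0 .$$

Consider the standard schedule with $m\ge\max\{2,\ln b\}$. Then

$$\gamma=\theta_m(b^{1/m}-1)\asymp\frac1{n_*},\qquad n_*:=\frac{bp}{\ln b},\qquad \ell\asymp1+\frac{n_*}{n}.$$

The gaps between the lowest frequencies are $\gamma b^{i/m}$ for $i=0,1,\dots$. Proposition 5.2 therefore applies with

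$$N=\Big\lfloor\min\Big\{\frac{m\ln2}{2\ln b},\frac1{4n\gamma}\Big\}\Big\rfloor \tag{3}$$

whenever this number is positive. For $n\ge b$ we have $N+1\asymp\ell$. Taking $l$ to be a large multiple of $\log N$ shows that the rank factor in Theorem 5.1 must be $\Omega(\ell/\log\ell)$. This remains true if the error may grow by any fixed power of $\ell$.

**Corollary 5.3 (Context-length threshold).** Consider a sequence of standard schedules and context lengths with $m\ge\max\{2,\ln b\}$ and $m/\ln b\to\infty$. The following are equivalent.

1. There is an integer $M$ such that $\mathcal D_{Ms}\le MT_s$ throughout the sequence, for all $1$-regular targets and all $s\ge1$.
2. The ratio $n/n_*$ is bounded away from zero.

For $b=10^4$ and $p=128$, the scale $n_*$ is about $1.4\times10^5$ tokens. The proofs are in Appendix E.

## 6 Related work

**LoRA and expressivity.** Zeng and Lee [4] study which maps LoRA can express, including products of adapted matrices. Conangla Planes [2] introduced the rank–KL problem considered here and proved the softmax inequalities behind Proposition 2.1.

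**Symmetries of RoPE.** Tran et al. [5] describe the changes of query/key coordinates that leave a RoPE head unchanged. Gao et al. [6] note that nearby frequencies also admit approximate symmetries on a bounded window. Our lower-bound targets are changes of coordinates of this kind, and we quantify the rank needed to imitate them.

**Commutators and weak-type estimates.** Trace obstructions are known to produce running means in the theory of commutator ideals [7]. The weak-type commutator estimates of [8] are the closest analytic relatives of our upper bound. We additionally need the low-rank part of a commutator to be the commutator of a low-rank matrix. For this we use a matrix form of the Chacon–Ornstein filling scheme [9], in the spirit of Yeadon's maximal ergodic inequality [10]. Related scalar obstacle decompositions have recently been used for Riesz transforms; see [11, 12] and the references there.

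**Almost equivariant operators.** Marcoux, Popov and Radjavi [13] and Kazhdan and Polishchuk [14] pass from commutators of bounded rank to a commuting operator at bounded rank distance. The use of graphs of operators appears in [14]. Lemma E.1 allows an additional Frobenius error and uses only a finite window of rotations. Its scaling step is modeled on Forster's isotropic position [15].

## 7 Limitations

The upper bounds assume regularity, and we have not determined the correct dependence on $\kappa$. The passage to KL assumes independent inputs. A logarithmic gap remains in the rank factor of Section 5, and we do not know whether the error factor $\ell^2$ is necessary.

The lower bounds use small constructed updates, so they concern error relative to that of the unadapted head. They do not show how often the effect occurs in trained models. The constants have not been optimized and are too large to select a rank at current head widths. Only one head is treated, and we do not bound its output or the task loss.

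## 8 Conclusion

Under RoPE, the worst-case error of joint query/key LoRA on regular targets is described by $T_{2r}+V_{2r}$. The second term is the cost of preserving volume with few directions. It limits the guaranteed rate to $1/r$, however quickly the spectrum decays. For the standard schedule, it can be removed precisely when the context is long enough to separate the slowest frequencies.

## Guide to the appendix

Appendix A treats KL. Appendices B and C prove the corrected upper bound, Appendix D proves its sharpness, and Appendix E treats long contexts.

Write $X^{(t)}=R^tXR^{-t}$. The map $X\mapsto X^{(1)}$ is unitary on complex matrices with the Frobenius inner product. It therefore has an orthonormal eigenbasis, with eigenvalues $e^{i\omega}$ where $|\omega|\le\pi$. With $\|\cdot\|_*$ denoting the nuclear norm, put

$$e_s(X)=\min_{\operatorname{rank}Y\le s}\|X-Y\|_{\mathrm F},\qquad \|X\|_{[s]}=\min_{X=Y+Z}\Big(\frac{\|Y\|_*}{\sqrt s}+\|Z\|_{\mathrm F}\Big).$$

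The second quantity is a norm, and the first satisfies $e_{s+s'}(X+X')\le e_s(X)+e_{s'}(X')$. Multiplying $X$ by $M$ on either side increases each by a factor of at most $\|M\|_{\rm op}$. The truncated SVD and Jensen's inequality give

$$\mathbb E_t\,e_s(C_t^*)\le\sqrt{T_s},\qquad \mathbb E_t\|C_t^*\|_{[s]}\le\sqrt{V_s}+\sqrt{T_s}\le\sqrt{2\overline T_s}. \tag{4}$$

In the constructions we sometimes identify plane $j$ with $\mathbb C$, so that $R$ multiplies it by $\zeta_j=e^{i\theta_j}$. A complex matrix then defines a real matrix with each singular value repeated twice.

## A From scores to KL

We use three results of [2]. Let $\xi$ be the vector of score errors and $\xi^\circ$ its centered version.

- Theorem 3.1: the pointwise KL lies between $\frac a{2e^2}\psi(\|\xi^\circ\|_2)$ and $\psi_{\rm up}(\|\xi^\circ\|_2)$.
- Lemma C.1: if $X\ge0$ and $\mathbb EX^4\le M^2(\mathbb EX^2)^2$, then $\mathbb E\psi(X)\ge\psi(\sqrt{\mathbb EX^2})/(1+M)$.
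- Theorem 5.1: if $\max\xi-\min\xi\le1$, the KL lies between $e^{-1}$ and $e-2$ times $\operatorname{Var}_{p_*}(\xi)$.

*Proof of Proposition 2.1.* Fix a candidate and put $E_t=C_t(A,B)-C_t^*$. The errors $\xi_t=\beta x_t^{\mathsf T}E_th$ are centered and uncorrelated, with $\mathbb E\xi_t^2=\beta^2\|E_t\|_{\mathrm F}^2$. Hence $\mathbb E\|\xi^\circ\|_2^2=\mu\,\mathbb E_t\|E_t\|_{\mathrm F}^2$.

Condition on $h$, and then apply Minkowski's inequality to the rows of $E_t$. This gives $\|\xi_t^2\|_{L^2}\le\kappa_4\mathbb E\xi_t^2$. Thus

$$\big(\mathbb E\|\xi^\circ\|_2^4\big)^{1/2}\le\kappa_4\sum_t\mathbb E\xi_t^2\le2\kappa_4\,\mathbb E\|\xi^\circ\|_2^2 .$$

The first two cited results, together with $\mathbb E\psi_{\rm up}(X)\le\psi_{\rm up}(\sqrt{\mathbb EX^2})$, prove (a) for each candidate. Now take infima.

For (b), each infimum can be restricted to candidates that do at least as well as $A=B=0$. The inputs are bounded, so there is a positive probability floor that is uniform for small targets. By the candidatewise form of (a), all these candidates have $E_t\to0$ uniformly as $(A_*,B_*)\to0$. We may therefore replace KL by

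$$\operatorname{Var}_{p_*}(\xi)=\sum_{t<u}p_{*,t}p_{*,u}(\xi_t-\xi_u)^2\le\sum_tp_{*,t}\xi_t^2 .$$

Given $h$, each target score $z_t$ is a sign sum with coefficient norm at most $2$. Hence $\mathbb Ee^{\lambda z_t}\le e^{2\lambda^2}$ for all real $\lambda$. If $\bar z$ is the mean score, then $np_{*,t}\le e^{z_t-\bar z}$ and $p_{*,t}^{-1}=\sum_ue^{z_u-z_t}$. It follows that $np_{*,t}$ and its reciprocal have $L^4$ norm $O(1)$. Cauchy–Schwarz now gives $\mathbb E\operatorname{Var}_{p_*}(\xi)\lesssim n^{-1}\sum_t\mathbb E\xi_t^2$.

For the reverse bound, put $w=p_{*,t}p_{*,u}$ and $\Delta=\xi_t-\xi_u$. Since $\|\Delta^2\|_{L^2}\lesssim\mathbb E\Delta^2$,

$$(\mathbb E\Delta^2)^2\le\mathbb E[w\Delta^2]\,\|w^{-1}\|_{L^2}\|\Delta^2\|_{L^2}\lesssim n^2\,\mathbb E[w\Delta^2]\,\mathbb E\Delta^2 .$$

Summing over pairs gives $\mathbb E\operatorname{Var}_{p_*}(\xi)\gtrsim n^{-1}\sum_t\mathbb E\xi_t^2$. ∎

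## B Averaging lemmas

Put $\phi_n(\omega)=n^{-1}\sum_{t<n}e^{it\omega}$ and $\mathcal LX=X-\mathbb E_tX^{(t)}$.

**Lemma B.1 (The averaging multiplier).** Let $|\omega|\le\pi$ and $0\le t<n$.

(a) If $n|\omega|\ge2\pi$, then $|\phi_n(\omega)|\le1/2$.

(b) We have $|1-e^{it\omega}|\le27|1-\phi_n(\omega)|$. Consequently, $\|X-X^{(t)}\|_{\mathrm F}\le27\|\mathcal LX\|_{\mathrm F}$ for every $X$.

(c) We have $1-|\phi_n(\omega)|^2\gtrsim\min\{1,n|\omega|\}^2$.

*Proof.* Part (a) follows from

$$|\phi_n(\omega)|=\Big|\frac{\sin(n\omega/2)}{n\sin(\omega/2)}\Big|\le\frac{\pi}{n|\omega|}.$$

On $[0,2\pi/n]$, the modulus equals $\mathbb E_t\cos((t-\frac{n-1}2)\omega)$ and is decreasing. Together with (a), this shows that for $n|\omega|\ge\pi/2$,

$$|\phi_n(\omega)|\le\frac{\sin(\pi/4)}{n\sin(\pi/(4n))}\le\cos(\pi/8).$$

This proves (b) and (c) in that range. For $n|\omega|\le\pi/2$, use $|\operatorname{Im}\phi_n(\omega)|\ge(n-1)|\omega|/\pi$ and

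$$1-|\phi_n(\omega)|^2=\mathbb E_t\mathbb E_u\big[1-\cos((t-u)\omega)\big]\gtrsim n^2\omega^2 .$$

The matrix inequality in (b) follows by expanding $X$ in the eigenbasis of conjugation. ∎

**Lemma B.2 (Matrix filling).** For every $G\in\mathbb R^{p\times p}$ and $s\ge1$,

$$\inf_{\operatorname{rank}\Gamma\le s}\|\mathcal L(G-\Gamma)\|_{\mathrm F}\le\|\mathcal LG\|_{[s]} .$$

*Proof.* Take an optimal decomposition $\mathcal LG=Y+Z$. If $Y=0$, use $\Gamma=0$. Otherwise write $Y=U_1U_2^{\mathsf T}$ with $\|U_1\|_{\mathrm F}^2=\|U_2\|_{\mathrm F}^2=\|Y\|_*$, and put

$$P=\begin{pmatrix}U_1\\U_2\end{pmatrix}\begin{pmatrix}U_1\\U_2\end{pmatrix}^{\mathsf T},\qquad \lambda=\frac{\operatorname{tr}P}{s}=\frac{2\|Y\|_*}{s}.$$

Let $\mathcal M$ be the average of the conjugations by $(R\oplus R)^t$ over $0\le t<n$. It preserves positivity and trace, and does not increase the Frobenius norm.

Fix $\epsilon>0$. Taking the positive part of a symmetric matrix is the projection onto a convex cone, so it is nonexpansive. The map

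$$\Xi\longmapsto(1+\epsilon)^{-1}(\mathcal M\Xi+P-\lambda I)_+$$

is therefore a strict contraction of the positive semidefinite cone. Let $\Xi$ be its fixed point, and set

$$W=\mathcal M\Xi+P-(1+\epsilon)\Xi .$$

Then $W$ is obtained from $\mathcal M\Xi+P\succeq0$ by capping its eigenvalues at $\lambda$. Thus $0\preceq W\preceq\lambda I$, and $W$ acts as $\lambda$ on the range of $\Xi$. Also $\operatorname{tr}W=\operatorname{tr}P-\epsilon\operatorname{tr}\Xi\le s\lambda$. Hence

$$\operatorname{rank}\Xi\le s,\qquad \|W\|_{\mathrm F}^2\le s\lambda^2 .$$

For $J=I\oplus(-I)$ we have $0\le\operatorname{tr}(WJWJ)=\|W\|_{\mathrm F}^2-4\|W_{12}\|_{\mathrm F}^2$. So the upper-right block satisfies $\|W_{12}\|_{\mathrm F}\le\|Y\|_*/\sqrt s$.

Take $\Gamma=\Xi_{12}$. The upper-right block of the definition of $W$ reads $W_{12}=Y-(\mathcal L+\epsilon)\Gamma$. Therefore

$$(\mathcal L+\epsilon)(G-\Gamma)=W_{12}+Z+\epsilon G .$$

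Finally, $\langle\mathcal LX,X\rangle\ge0$ for every $X$, so $\|\mathcal LX\|_{\mathrm F}\le\|(\mathcal L+\epsilon)X\|_{\mathrm F}$. We obtain $\|\mathcal L(G-\Gamma)\|_{\mathrm F}\le\|\mathcal LG\|_{[s]}+\epsilon\|G\|_{\mathrm F}$. Let $\epsilon\downarrow0$. ∎

## C From slices to LoRA factors

Let the target be $\kappa$-regular. By homogeneity, assume $\sigma_p(Q_0)=\sigma_p(K_0)=1$. Then $\|Q_0^\dagger\|_{\rm op}=1$, both $Q_*$ and $K_*$ have norm at most $\kappa+\frac12$, and $K_*^{\mathsf T}$ has a left inverse of norm at most $2$. Define

$$G=I+A_*Q_0^\dagger,\qquad A_\perp=A_*(I-Q_0^\dagger Q_0),\qquad F=K_*^{\mathsf T}G-K_0^{\mathsf T}.$$

We have $Q_*=GQ_0+A_\perp$ and $\|G-I\|_{\rm op}\le\frac12$. Direct multiplication gives

$$C_t^*(I-Q_0^\dagger Q_0)=K_*^{\mathsf T}R^tA_\perp,\qquad C_t^*Q_0^\dagger R^{-t}=F+K_*^{\mathsf T}(G^{(t)}-G). \tag{5}$$

**Lemma C.1 (Reduction to one matrix).** For integers $s,l\ge1$,

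$$e_{6ls}(G-G^{(t)})\le24l\sqrt{T_s}\qquad(0\le t\le ln),$$

$$\|G-G^{(t)}\|_{[s]}\le24\sqrt{2\overline T_s}\qquad(0\le t\le n).$$

Moreover, $e_s(A_\perp)\le2\sqrt{T_s}$ and $e_{7s}(F)\le49\kappa\sqrt{T_s}$.

*Proof.* Let $t\le n/2$ and $0\le u<n-t$. The matrix $G-G^{(t)}$ is orthogonally conjugate to $G^{(u)}-G^{(u+t)}$. Subtracting two instances of the second identity in (5) gives

$$e_{2s}(G-G^{(t)})\le2e_s(C_u^*)+2e_s(C_{u+t}^*).$$

There are at least $n/2$ choices of $u$. Averaging over them and using (4) bounds the left side by $8\sqrt{T_s}$. The same argument gives $\|G-G^{(t)}\|_{[s]}\le8\sqrt{2\overline T_s}$.

Every $t\le ln$ is a sum of $3l$ integers in $[0,n/2]$. The first two claims now follow from

$$G-G^{(t+t')}=(G-G^{(t)})+(G-G^{(t')})^{(t)}.$$

For the other two, use (5) at an offset where $e_s(C_t^*)\le\sqrt{T_s}$, together with the first claim for $l=1$. ∎

**Lemma C.2 (Realization).** Let $\operatorname{rank}\Gamma\le k$. Suppose $D_0=G-\Gamma$ satisfies $\|D_0-D_0^{(t)}\|_{\mathrm F}\le\eta$ for $0\le t<n$. Then for $s\ge1$ and $r\ge2k+7s$,

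$$\sqrt{\mathcal D_r}\lesssim\kappa^2\big(\eta+\sqrt{T_s}\big).$$

*Proof.* Obtain $D-I$ from $D_0-I$ by capping its singular values at $\frac12$. At most $k$ of them change, so $\operatorname{rank}(D-G)\le2k$. Capping is the Frobenius projection onto an operator-norm ball. It is nonexpansive and commutes with orthogonal conjugation. Hence

$$\|DR^t-R^tD\|_{\mathrm F}\le\eta,\qquad\|D\|_{\rm op}\le\tfrac32,\qquad\|D^{-1}\|_{\rm op}\le2 .$$

Let $\widetilde A$ and $\widetilde F$ be the residuals of the truncated SVDs of $A_\perp$ and $F$, at ranks $s$ and $7s$ respectively. Define the adapted factors by

$$Q=D^{-1}(Q_*-\widetilde A),\qquad K^{\mathsf T}=K_*^{\mathsf T}D-\widetilde F .$$

They are feasible, because

$$Q-Q_0=D^{-1}\big[(G-D)Q_0+(A_\perp-\widetilde A)\big],\qquad K^{\mathsf T}-K_0^{\mathsf T}=K_*^{\mathsf T}(D-G)+(F-\widetilde F).$$

Their error at offset $t$ is

$$K^{\mathsf T}R^tQ-K_*^{\mathsf T}R^tQ_*=K_*^{\mathsf T}(DR^t-R^tD)D^{-1}Q_*-K_*^{\mathsf T}DR^tD^{-1}\widetilde A-\widetilde FR^tQ .$$

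Since $\|Q\|_{\rm op}\le4\kappa$, Lemma C.1 bounds its Frobenius norm by $8\kappa^2\eta+208\kappa^2\sqrt{T_s}$. ∎

Without RoPE we can take $\Gamma=0$ and $\eta=0$, which gives $\mathcal D_{7s}\lesssim\kappa^4T_s$. The term $V_s$ is therefore caused by the rotations.

*Proof of Theorem 3.1.* Each slice in (1) has rank at most $2r$. The Eckart–Young theorem gives the lower bound.

If $r<9$, the zero update gives $\mathcal D_r\le T_0\le T_{2r}+2rV_{2r}\le16\overline T_{2r}$.

Otherwise put $s=\lfloor r/9\rfloor$. Since $\mathcal LG=\mathbb E_t(G-G^{(t)})$, Lemma C.1 and convexity give $\|\mathcal LG\|_{[s]}\le24\sqrt{2\overline T_s}$. By Lemmas B.2 and B.1(b), the hypothesis of Lemma C.2 holds with $k=s$ and any $\eta>27\cdot24\sqrt{2\overline T_s}$. Thus $\mathcal D_r\lesssim\kappa^4\overline T_s$.

It remains to compare $\overline T_s$ with $\overline T_{2r}$. For one slice, put $\Lambda=\sum_{j\le2r}\sigma_j$. Both $s^{-1}(\sum_{j\le s}\sigma_j)^2$ and $\sum_{s<j\le2r}\sigma_j^2$ are at most $\Lambda^2/s$. Hence $\overline T_s\le T_{2r}+(4r/s)V_{2r}\le72\overline T_{2r}$. ∎

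## D Sharpness constructions

*Proof of Theorem 4.1.* Number the selected planes $1,\dots,\nu$, and let $E$ be the projector onto their span. Matrices defined on this span are extended by zero. Put $y_j=0$ for $j>k$, and $\rho^2=\mathbb E_tt^2$.

**The first family.** By the Schur–Horn theorem, there is a real symmetric $\nu\times\nu$ matrix $Y_0$ with eigenvalues $y_1,\dots,y_\nu$ and constant diagonal $\bar y=\nu^{-1}\sum_jy_j$. Put

$$Y=Y_0\otimes I_2,\qquad X=Y-\bar yE .$$

On the selected planes, $R$ has simple eigenvalues. The kernel of the normal operator $S\mapsto S-R^{-1}SR$ on this span therefore consists of block-diagonal matrices. The diagonal blocks of $X$ vanish, so $X$ is orthogonal to the kernel. Thus $X=S-R^{-1}SR$ for some real $S$.

Set $Q_*=I+\tau S$ and $K_*^{\mathsf T}=Q_*^{-1}$. Telescoping gives

$$C_t^*=\tau Q_*^{-1}R^tM_t,\qquad M_t=Y_t'-t\bar yE,\qquad Y_t'=\sum_{u<t}R^{-u}YR^u\succeq0 .$$

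Conjugation by $R^{-u}$ multiplies block $(i,j)$ of $Y$ by a rotation through $u(\theta_j-\theta_i)$, an angle of size at most $\delta$. Also $\|\bar yE\|_{\mathrm F}\le\sqrt{k/\nu}\,\|\hat y\|_2$. Hence

$$\|M_t-tY\|_{\mathrm F}\le t\big(\delta+\sqrt{k/\nu}\big)\|\hat y\|_2 .$$

The vector of singular values is $1$-Lipschitz in the Frobenius norm. Since $C_0^*=0$ and $Q_*\to I$, this proves (i) for small $\tau$.

**The trace of a low-rank approximation.** Fix $1\le r\le\nu/20$. Put $s=2r$ and $\Lambda=2\sum_{j\le r}y_j$, the sum of the $s$ largest eigenvalues of $Y$. Since the $y_j$ are nonincreasing,

$$s\bar y\le\frac{\max\{r,k\}}{\nu}\,\Lambda\le\frac{\Lambda}{20}.$$

Let $w$ be a real unit eigenvector of $Y_0$ with eigenvalue $y$, and let $v=w\otimes f$ for a unit vector $f\in\mathbb R^2$. For $u<n$,

$$v^{\mathsf T}R^{-u}YR^uv\ge y\,\Big|\sum_jw_j^2e^{iu\theta_j}\Big|^2\ge y\cos^2(1/2)\ge0.77\,y .$$

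Let $\Pi_0$ project onto the $s$-dimensional space formed in this way from the $r$ leading eigenvectors of $Y_0$. Then $\operatorname{tr}(\Pi_0Y_t')\ge0.77\,t\Lambda$.

Let $Z$ be any matrix of rank at most $s$. If $\Pi$ is an orthogonal projector whose range contains the range of $Z$, then

$$|\operatorname{tr}Z-\operatorname{tr}(\Pi M_t)|\le\sqrt{\operatorname{rank}\Pi}\;\|Z-M_t\|_{\mathrm F}.$$

When $\Pi$ projects onto the range of $Z$, we have $\operatorname{tr}(\Pi M_t)\le t\Lambda$. When it projects onto the sum of the ranges of $Z$ and $\Pi_0$, we have

$$\operatorname{tr}(\Pi M_t)\ge0.77\,t\Lambda-2st\bar y\ge\tfrac23t\Lambda .$$

Together these give

$$\big|\operatorname{tr}Z-\tfrac56t\Lambda\big|\le\tfrac16t\Lambda+\sqrt{2s}\,\|Z-M_t\|_{\mathrm F}. \tag{6}$$

**Conservation of volume.** Let $\varepsilon^2=\liminf_{\tau\downarrow0}\mathcal D_r/\tau^2$. This is finite because $\mathcal D_r\le T_0=O(\tau^2)$. Along a sequence attaining the lower limit, choose candidates $A,B$ with error at most $\mathcal D_r+\tau^3$.

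The matrices $Z_{t,\tau}=\tau^{-1}R^{-t}C_t(A,B)$ are bounded, even if $A$ and $B$ are not. Along a subsequence they converge to matrices $Z_t$ of rank at most $s$, and

$$\varepsilon^2=\mathbb E_t\|Z_t-M_t\|_{\mathrm F}^2 .$$

The determinant

$$\det(I+\tau Z_{t,\tau})=\det\big(R^{-t}(I+B)^{\mathsf T}R^t(I+A)\big)=\det(I+B)\det(I+A)$$

does not depend on $t$. It also equals $1+\tau\operatorname{tr}Z_{t,\tau}+O(\tau^2)$. Hence $\operatorname{tr}Z_t$ does not depend on $t$.

Apply (6) to $Z_t$ and take root mean squares over $t$. The variance of $t$ is $(n^2-1)/12\ge\rho^2/4$, so

$$\tfrac5{12}\rho\Lambda\le\tfrac16\rho\Lambda+\sqrt{2s}\,\varepsilon,\qquad\text{that is,}\qquad \varepsilon^2\ge\frac{\rho^2\Lambda^2}{32s}. \tag{7}$$

The sum of the $s$ largest singular values is a norm. For $M_t$ it is at most $t\Lambda+st\bar y\le1.05\,t\Lambda$. Therefore

$$\lim_{\tau\downarrow0}\frac{V_s}{\tau^2}\le\frac{1.05^2\rho^2\Lambda^2}{s}\le36\,\varepsilon^2 .$$

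Since $T_s\le\mathcal D_r$, we get $\limsup_{\tau\downarrow0}\overline T_s/\mathcal D_r\le37$. There are finitely many values of $r$, so (ii) follows.

**The second family.** In complex coordinates, let the only nonzero entries of $S$ be

$$S_{2j-1,2j}=\frac{y_j}{\zeta_{2j-1}-\zeta_{2j}}\qquad(1\le j\le k).$$

Put $A_*=\tau S$ and $B_*^{\mathsf T}=-\tau S$. Since $SR^tS=0$, we have $C_t^*=\tau(R^tS-SR^t)$. Its nonzero singular values, each repeated twice, are

$$\tau y_j\Big|\sum_{u<t}e^{iu(\theta_{2j-1}-\theta_{2j})}\Big|\in\big[\cos(\delta/2)\,\tau ty_j,\ \tau ty_j\big].$$

This proves (i). For even $r$, keep only the entries of $S$ with $j\le r/2$. The resulting candidate has error at most $\tau^2\rho^2\sum_{j>r}\hat y_j^2\le T_r/\cos^2(1/2)$. This proves (iii). ∎

*Proof of Corollary 4.2.* Normalize $y_1=1$. Then $\|M_t\|_*\le4t$, so

$$T_0\lesssim\tau^2\rho^2,\qquad \overline T_s\le\frac2s\,\mathbb E_t\|C_t^*\|_*^2\lesssim\frac{\tau^2\rho^2}{s}.$$

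Theorem 3.1 and (7) give $\mathcal D_r\asymp\tau^2\rho^2/r$. Since $\mathcal D_1\le\mathcal D_0=T_0$, also $\mathcal D_0\asymp\tau^2\rho^2$. The bound on $T_2$ follows from Theorem 4.1(i), and the KL statement follows from Proposition 2.1(b). ∎

## E Long-context proofs

Since $\gamma>0$, the matrices commuting with $R$ form the space $\mathcal Z$ of block-diagonal matrices whose blocks are scalar multiples of rotations. Let $X^\natural$ be the orthogonal projection of $X$ onto $\mathcal Z$. On $\mathcal Z^\perp$, every eigenvalue $e^{i\omega}$ of conjugation has $|\omega|\ge\gamma$. Lemma B.1(a) gives $2-2\operatorname{Re}\phi_{\ell n}(\omega)\ge1$ for these $\omega$. Hence

$$\|X-X^\natural\|_{\mathrm F}^2\le\frac1{\ell n}\sum_{t<\ell n}\|X-X^{(t)}\|_{\mathrm F}^2 . \tag{8}$$

**Lemma E.1 (Stability of commutation).** Let $k\ge1$ and $\eta>0$. If $e_k(G-G^{(t)})\le\eta$ for $0\le t<\ell n$, then $e_{30k}(G-Z)\le\sqrt6\,\eta$ for some $Z\in\mathcal Z$.

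*Proof.* Rescale $G$ so that $\eta^2=k$. Let $\Lambda_1,\Lambda_2$ range over diagonal matrices that are constant on each plane and have entries in $(0,1]$. For $Z\in\mathcal Z$, put $X=\Lambda_2(G-Z)\Lambda_1$. Choose $\Lambda_1,\Lambda_2,Z$ to minimize

$$\log\det(I+X^{\mathsf T}X)-\tfrac12\log\det(\Lambda_1\Lambda_2).$$

Both terms are nonnegative. On a sublevel set, the $\Lambda_i$ are bounded below and $X$ is bounded, so $Z$ is bounded. A minimizer therefore exists. At the minimizer, define

$$W=X(I+X^{\mathsf T}X)^{-1},\qquad U_1=W^{\mathsf T}X,\qquad U_2=XW^{\mathsf T}.$$

Both $U_i$ are positive semidefinite, and

$$w:=\sum_j\frac{\sigma_j(X)^2}{1+\sigma_j(X)^2}=\operatorname{tr}U_i=\|U_i\|_{\mathrm F}^2+\|W\|_{\mathrm F}^2 .$$

The differential of the first term of the objective is $2\langle W,dX\rangle$. Varying $Z$ moves $X$ in every direction of $\mathcal Z$, so $W^\natural=0$.

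Let $E_j$ project onto plane $j$. If we multiply block $j$ of $\Lambda_i$ by $e^\alpha$, the derivative of the objective at $\alpha=0$ is $2\operatorname{tr}(U_iE_j)-1$. Negative $\alpha$ is always allowed. Thus $\operatorname{tr}(U_iE_j)\le\frac12$, with equality whenever that block of $\Lambda_i$ is below $1$. Since $U_i^\natural=\sum_j\frac12\operatorname{tr}(U_iE_j)E_j$, we obtain

$$\operatorname{rank}(I-\Lambda_i)\le4w,\qquad\|U_i^\natural\|_{\mathrm F}^2\le w/4 .$$

The orthogonal projector onto the graph $\{(v,Xv)\}$ is

$$P=\begin{pmatrix}I-U_1&W^{\mathsf T}\\W&U_2\end{pmatrix}.$$

Apply the operations $\natural$ and $(t)$ to each of its four blocks. The preceding identities give

$$\|P-P^\natural\|_{\mathrm F}^2=2w-\|U_1^\natural\|_{\mathrm F}^2-\|U_2^\natural\|_{\mathrm F}^2\ge\tfrac32w .$$

The matrix $P^{(t)}$ projects onto the graph of $X'=X^{(t)}$. Taking orthonormal bases of the graph of $X$ and of the orthogonal complement of the graph of $X'$ yields

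$$\|P-P^{(t)}\|_{\mathrm F}^2=2\,\big\|(I+X'X'^{\mathsf T})^{-1/2}(X-X')(I+X^{\mathsf T}X)^{-1/2}\big\|_{\mathrm F}^2 .$$

The matrix on the right consists of inner products between two orthonormal systems, so it has operator norm at most $1$. It also has $e_k\le\eta$, because $X-X'=\Lambda_2(G-G^{(t)})\Lambda_1$. The right side is therefore at most $2(k+\eta^2)=4k$. Applying (8) to each block gives $w\le3k$.

It follows that $X$ has at most $2w\le6k$ singular values above $1$. The squares of the others sum to at most $2w\le6\eta^2$. Finally,

$$G-Z-X=(I-\Lambda_2)(G-Z)+\Lambda_2(G-Z)(I-\Lambda_1)$$

has rank at most $8w\le24k$. ∎

*Proof of Theorem 5.1.* By Lemma C.1, we may apply Lemma E.1 with $k=6\ell s$ and any $\eta>24\ell\sqrt{T_s}$. This gives $\Gamma$ of rank at most $180\ell s$ such that $D_0=G-\Gamma$ is within $\sqrt6\,\eta$ of $\mathcal Z$. Then $\|D_0-D_0^{(t)}\|_{\mathrm F}\le2\sqrt6\,\eta$ for every $t$. Lemma C.2 completes the proof, since $360\ell s+7s\le367\ell s$. ∎

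*Proof of Proposition 5.2.* Number the selected frequencies $1,\dots,2N$ in increasing order. In complex coordinates, put

$$S_{jk}=\frac1{\zeta_j-\zeta_k}\qquad(j\text{ odd},\ k\text{ even},\ j,k\le2N),$$

with all other entries zero. Take $A_*=\tau S$ and $B_*^{\mathsf T}=-\tau S$. Since $SR^tS=0$, the slice $C_t^*=\tau(R^tS-SR^t)$ is supported on the odd–even block. Its entries there are

$$\tau\sum_{u<t}\zeta_j^u\zeta_k^{t-1-u}.$$

**The tails.** The real rank of this slice is at most $2t$, so $T_{2n-2}=0$. Let $\theta$ be the midpoint of the interval, and write $\zeta_j^u=e^{iu\theta}e^{iu(\theta_j-\theta)}$. Replace the second factor by the first $l$ terms of its Taylor series, with error at most $2^{-l}$. The resulting matrix has complex rank at most $l$. Hence

$$T_{2l}\le2\tau^2n^2N^24^{-l}. \tag{9}$$

**The matrix $S$ is far from low rank.** The Montgomery–Vaughan inequality [16, Theorem 1] states that, for $\gamma$-separated angles, the matrix with zero diagonal and off-diagonal entries $1/\sin((\theta_j-\theta_k)/2)$ has operator norm at most $2\pi/\gamma$. Up to unimodular row and column factors, $S$ is one half of a submatrix of it. Thus $\|S\|_{\rm op}\le\pi/\gamma$.

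The $N$ entries $S_{2j-1,2j}$ give $\|S\|_{\mathrm F}^2\ge N/(2\gamma^2)$ in real coordinates. For $r\le N/40$,

$$e_r(S)^2\ge\frac{N/2-\pi^2r}{\gamma^2}\ge\frac N{4\gamma^2}. \tag{10}$$

**The candidates.** As in Appendix D, take a sequence $\tau\downarrow0$ attaining $\liminf\mathcal D_r/\tau^2$, and candidates with error at most $\mathcal D_r+\tau^3$. Put $Q=I+A$ and $W_t=(I+B)^{\mathsf T}R^tQ$. Then $W_t=R^t+O(\tau)$. In particular, $Q$ is invertible, and

$$R'=Q^{-1}RQ=W_0^{-1}W_1=R+O(\tau).$$

Let $f_\zeta$ be the Lagrange interpolation polynomials for the eigenvalues $\zeta$ of $R$, and put $M=\sum_\zeta f_\zeta(R)f_\zeta(R')$. This matrix is real, equals $I+O(\tau)$, and satisfies $RM=MR'$. Hence $MQ^{-1}$ commutes with $R$ and is block diagonal. Because $M=(MQ^{-1})(I+A)$, the odd–even block of $M$ has rank at most $r$.

Pass to a subsequence on which $(M-I)/\tau\to S'$ and $(W_0-I)/\tau$ converges. The odd–even block of $S'$ has rank at most $r$. Since $W_tR^{-t}=W_0M^{-1}M^{(t)}$,

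$$\tau^{-1}\big(C_t(A,B)-C_t^*\big)R^{-t}\longrightarrow H+(S'-S)^{(t)}$$

for some $H$ independent of $t$. The mean squared norm of this limit is at least the variance of $(S'-S)^{(t)}$ over $t$. An eigencomponent of conjugation contributes to the variance with weight $1-|\phi_n(\omega)|^2$. The odd–even block is orthogonal to $\mathcal Z$, and $n\gamma\le1$. Lemma B.1(c) and (10) therefore give

$$\liminf_{\tau\downarrow0}\frac{\mathcal D_r}{\tau^2}\gtrsim(n\gamma)^2\,e_r(S)^2\gtrsim n^2N .$$

Combining this with (9) proves the proposition for small $\tau$. ∎

*Proof of Corollary 5.3.* If $n/n_*$ is bounded away from zero, then $\ell$ is bounded, and Theorem 5.1 supplies $M$.

Otherwise the number $N$ in (3) tends to infinity along a subsequence. Put $s=2\lceil\log_2N\rceil$. For any fixed $M$, eventually $Ms\le N/40$. Proposition 5.2 then gives a $1$-regular target with $\mathcal D_{Ms}>0$ and $T_s\lesssim\mathcal D_{Ms}/N$. This contradicts $\mathcal D_{Ms}\le MT_s$ for large $N$. ∎
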